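\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\e{\varepsilon}
\def\g{\gamma}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\def\dist{{\rm dist}}
\def\Ind{{\mathbb I}}
\def\KK{{\cal K}(\rho)}
\def\Lrho{\rho^{-1}L_\infty(\R)}

\title{On the range of validity of the Kolmogorov--Krein criterion for unbounded continuous time signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the rates of growth for which the Kolmogorov--Krein logarithmic integral decides whether the output of a filter can be predicted from its past. The inputs are deterministic signals of size $O(e^{w(|t|)})$, and the kernel of the filter is integrable against $e^{Nw(N|t|)}$ for every $N$. It is assumed that either $w(t)/t$ is non-decreasing, or $w$ is concave and satisfies some regularity conditions. Divergence of the logarithmic integral is shown to be equivalent to predictability for all such filters if and only if, for large $t$, either $w(t)\le t^{C/\log\log t}$ with some $C>0$, or $w(t)\ge t^{1/2+\e}$ with some $\e>0$. Thus the criterion holds for polynomial growth, fails for the growth $\exp|t|^\g$ with $0<\g\le1/2$, and holds again for all $\g>1/2$. For $0<\g<1/2$, the failure can be caused by a spectrum degeneracy at a single point.
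\end{abstract}

\section{Introduction}
This paper is concerned with prediction of deterministic continuous time signals that may grow at $\pm\infty$. Its purpose is to find how much spectrum degeneracy is needed for prediction, and how the answer depends on the rate of growth.

For square integrable signals and for stationary processes, the answer is classical \cite{PW,Kol,Kre}. The outputs of a filter with transfer function $K$ are determined by their past if and only if
\begin{equation}\label{Kr}
\int_{-\infty}^\infty\frac{\log|K(\xi)|}{1+\xi^2}\,d\xi=-\infty.
\end{equation}
For a space $\Lrho$ of unbounded signals, the spectrum of the input is no longer a function, so smallness of $K$ gives no pointwise bound for the spectrum of the output.

Dokuchaev \cite{D} developed spectral representation and transfer functions for the spaces $\Lrho$. He constructed predictors for $\rho(t)=(1+|t|)^{-\alpha}$, $\alpha<1/2$, under a degeneracy of order $\exp(-c/\xi^2)$ at one frequency. His setting excludes $\rho(t)=e^{-t^2}$, and he asked how spectrum gaps should be described for weights such as $\rho(t)=e^{-\alpha|t|}$.

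The closest earlier result is due to Makarov \cite{M}. He proved that $f\in C^\infty$ on the unit circle generates a simply invariant subspace of $C^\infty$ if and only if $\log|f|$ is integrable. By duality, this is the Kolmogorov--Krein criterion for sequences of polynomial growth. For classes of finite smoothness, see \cite{M2,AEKR}. Convolution equations on a half-line with rapidly growing weights were studied in \cite{Bor,BH}, in connection with theorems of Titchmarsh and Tauberian type.

The present paper considers regular weights $\rho=e^{-w}$, from polynomial to arbitrarily fast ones, and filters whose kernels decay faster than all powers and dilations of $\rho$ (Section \ref{SecS}). In this setting, it finds exactly when (\ref{Kr}) characterizes predictability (Theorem \ref{Th1}). One might expect a single critical rate of growth, but there are two. The criterion holds up to the growth $\exp(t^{C/\log\log t})$, fails from there up to $\exp(t^{1/2+o(1)})$, and holds for all faster rates. In particular, (\ref{Kr}) is the exact condition of degeneracy for $\rho(t)=e^{-\alpha|t|}$ and $\rho(t)=e^{-t^2}$, where a non-zero transfer function cannot have a gap.

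For polynomial growth, the result is a continuous time counterpart of Makarov's theorem. To our knowledge, both thresholds and the failure between them are new. The exponent $1/2$ is familiar from Nikolski's condition $\sum w(n)n^{-3/2}=\infty$ for cyclicity of an atomic inner function \cite{N}. The boundary here is different: the criterion fails for $w(t)=\sqrt t\,(\log t)^a$ with any $a$.

\subsection*{Some notations}
We write $z=\xi+iy$ and $\C^+=\{y>0\}$. We denote by $D(\xi,r)$ the open disc with centre $\xi$ and radius $r$, by $|E|$ the length of $E\subset\R$, and by $\omega(z,E)$ its harmonic measure in $\C^+$. A set is $r$-separated if the distances between its points are at least $r$. The symbols $\Ind$ and $\ast$ stand for the indicator function and the convolution. The transfer function of $k\in L_1(\R)$ is
\[
K(\xi)=\int_{-\infty}^\infty k(t)e^{i\xi t}dt .
\]
Signals and kernels are complex valued. Positive constants denoted by $C$ and $c$ may change from line to line.

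\section{Signals, filters, and predictors}\label{SecS}
Let $w:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $w(0)=0$. We set $w(-t)=w(t)$ and $\rho=e^{-w}$. Throughout the paper, we assume that one of the following conditions holds on $(0,\infty)$.
\begin{itemize}
\item[(W1)] $w$ is concave and continuously differentiable, $w(t)/t\to0$ as $t\to\infty$, the function $tw'(t)$ is non-decreasing, and $\g(t):=tw'(t)/w(t)$ is monotone for large $t$.
\item[(W2)] $w(t)/t$ is non-decreasing.
\end{itemize}
Under (W1), we denote by $\g_\infty\in[0,1]$ the limit of $\g(t)$. It is also the limit of $\log w(t)/\log t$.

\begin{example}\label{Ex}
Condition (W1) holds for $\alpha\log(1+t)$ and $\alpha t^\g$, where $\alpha>0$ and $0<\g<1$. It also holds for $t^{1/(\log\log t)^a}$, $a>0$, and for $\sqrt t\,(\log t)^a$, $a\in\R$, if these functions are replaced by $ct^{\g(t_0)}$ on a long enough interval $[0,t_0]$. Condition (W2) holds for $\alpha t^\g$ with $\g\ge1$, for $e^t-1$, and for every other convex $w$.
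\end{example}

As in \cite{D}, $\Lrho$ is the space of signals $u$ with the finite norm $\|u\|:=\|\rho u\|_{L_\infty(\R)}$. Let $\KK$ be the set of kernels $k$ such that
\[
\int_{-\infty}^\infty|k(t)|e^{Nw(Nt)}dt<\infty\qquad\hbox{for all } N\ge1.
\]
We have
\begin{equation}\label{sub}
w(t+s)\le w(2t)+w(2s).
\end{equation}
Hence the output $x=k\ast u$ is well defined for $k\in\KK$ and $u\in\Lrho$. It is continuous, being the locally uniform limit of $k\ast(u\Ind_{[-n,n]})$.

\begin{definition}\label{Def}
A filter $k\in\KK$ is said to be predictable on $\Lrho$ if, for any $\theta>0$ and $\e>0$, there exist finitely many $c_j\in\C$ and $\tau_j\ge0$ such that
\[
\Bigl|x(\theta)-\sum_jc_jx(-\tau_j)\Bigr|\le\e\|u\|\qquad\hbox{for all } u\in\Lrho,\quad x=k\ast u.
\]
\end{definition}

The next proposition shows that nothing would be gained by allowing non-linear predictors.

\begin{proposition}\label{P1}
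A filter $k\in\KK$ is predictable on $\Lrho$ if and only if every output $k\ast u$, $u\in\Lrho$, that vanishes on $(-\infty,0]$ vanishes identically.
\end{proposition}

One half of the classical criterion holds for all weights.

\begin{proposition}\label{P2}
If $k\in\KK$ is predictable on $\Lrho$, then (\ref{Kr}) holds.
\end{proposition}

\begin{definition}
We say that the Kolmogorov--Krein criterion is valid for $\rho$ if every $k\in\KK$ satisfying (\ref{Kr}) is predictable on $\Lrho$.
\end{definition}

\section{Validity of the criterion}
\subsection{The two thresholds}
\begin{theorem}\label{Th1}
Assume that (W1) or (W2) holds. The Kolmogorov--Krein criterion is valid for $\rho=e^{-w}$ if and only if either
\begin{equation}\label{slow}
w(t)\le t^{C/\log\log t}\quad\hbox{for some $C>0$ and all large $t$},
\end{equation}
or
\begin{equation}\label{fast}
w(t)\ge t^{1/2+\e}\quad\hbox{for some $\e>0$ and all large $t$}.
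\end{equation}
If neither condition holds, then there exists $k\in\KK$ that satisfies (\ref{Kr}), is not predictable on $\Lrho$, and has a positive real analytic transfer function.
\end{theorem}

For the weights of Example \ref{Ex}, this gives the following.

\begin{corollary}
For $w(t)=\alpha t^\g$, where $\alpha,\g>0$, the criterion is valid if and only if $\g>1/2$. For $w(t)=t^{1/(\log\log t)^a}$, where $a>0$, it is valid if and only if $a\ge1$. It is valid for $\rho(t)=(1+|t|)^{-\alpha}$ with any $\alpha>0$.
\end{corollary}

When the criterion applies, a single causal time invariant predictor works at all times.

\begin{corollary}\label{Cor}
Assume that (\ref{slow}) or (\ref{fast}) holds, and let $k\in\KK$ satisfy (\ref{Kr}). For any $\theta,\e>0$, there exist finitely many $c_j\in\C$ and $\tau_j\ge0$ such that
\[
\sup_{t\in\R}\rho(2t)\Bigl|x(t+\theta)-\sum_jc_jx(t-\tau_j)\Bigr|\le\e\|u\|
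\]
for all $u\in\Lrho$ and $x=k\ast u$. Under (W1), one can replace $\rho(2t)$ by $\rho(t)$.
\end{corollary}

\subsection{Spectrum degeneracy at a point}
In the counterexamples of Theorem \ref{Th1}, the integral (\ref{Kr}) diverges at infinity. The divergence can also be located at one finite frequency.

\begin{theorem}\label{Th2}
Assume that (W1) holds with $0<\g_\infty<1/2$. There exists $k\in\KK$ that is not predictable on $\Lrho$ and is such that $K(\xi)>0$ for $\xi\ne0$, (\ref{Kr}) holds, and the integral in (\ref{Kr}) converges outside every neighbourhood of $0$.
\end{theorem}

Informally, the failure has the following cause. An all-pass filter with group delay $g(\xi)$ moves the frequency $\xi$ to the time $g(\xi)$, where the input is allowed to be as large as $e^{w(g(\xi))}$. Thus the input can cancel an attenuation $K\approx e^{-cw(g)}$. One needs $g$ to be large enough for (\ref{Kr}), and regular enough for $k\in\KK$. These requirements are compatible between the two thresholds.

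\section{Proofs}
\subsection{Preliminaries}
{\em Proof of Proposition \ref{P1}}. The space $\Lrho$ is the dual of $L_1(e^{w(s)}ds)$, and $x(t)$ is the value of the functional $u$ at $k(t-\cdot)$. Definition \ref{Def} says that each $k(\theta-\cdot)$ belongs to the closed span of $\{k(-\tau-\cdot):\tau\ge0\}$. It remains to apply the Hahn--Banach theorem. $\Box$

\medskip
{\em Proof of Proposition \ref{P2}}. This is the argument of Paley and Wiener. If (\ref{Kr}) fails, there is an outer function $X\in H^1(\C^+)$ with $|X|=|K|/(1+\xi^2)$ on $\R$. Then $X/K\in L_1(\R)$, so its inverse Fourier transform $u$ is bounded. The output $k\ast u$ is the inverse transform of $X$. It is non-zero and vanishes on $(-\infty,0]$. $\Box$

\medskip
We will use two published results.

\smallskip\noindent
{\em Remez inequality with a remainder} (\cite{NSV}, estimate (4.1)). If $I$ is a closed interval, $f\in C^p(I)$, $p\ge1$, and $E\subset I$ has positive measure, then
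\begin{equation}\label{Rem}
\sup_I|f|\le\Bigl(\frac{2e|I|}{|E|}\Bigr)^{p}\sup_E|f|+\frac{|I|^p}{p!}\sup_I|f^{(p)}|.
\end{equation}
The complex case follows from the real one by considering $\Re(e^{i\theta}f)$.

\smallskip\noindent
{\em Beurling's minimum principle} (\cite{Beu,Dah}; see \cite{KSV}, Theorem 1.1, and apply $z\mapsto-1/z$). Let $V\ge0$ be superharmonic in $\C^+$, and let $a>0$. Suppose that $V(z)\ge ay$ on a Borel set $E\subset\C^+\cap\{|z|>1\}$ with $\iint_E|z|^{-2}d\xi\,dy=\infty$. Then $V(z)\ge ay$ in all of $\C^+$.

\smallskip
A change of the time scale does not affect our statements, so we assume that $w(1)=1$. For $m\ge1$, let
\[
T(m):=w^{-1}(m),\qquad \ell(m):=m/T(m).
\]
Then $\ell(1)=1$. Under (W2), $\ell$ is non-decreasing. Under (W1), $\ell$ is non-increasing and tends to $0$, and
\begin{equation}\label{conc}
w(t)\le m+\ell(m)|t|\quad(t\in\R),\qquad w(t)\ge w'(1)\log t\quad(t\ge1).
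\end{equation}

Under (W1), we also use $\Phi(q):=\log T(e^q)$, $q\ge0$. We have
\begin{equation}\label{Phi}
\Phi'(q)=1/\g(T(e^q)),\qquad \frac{d}{dq}\log\ell(e^q)=1-\Phi'(q).
\end{equation}
If $\g_\infty=0$, then $\Phi'$ is eventually non-decreasing and tends to $\infty$. Condition (\ref{fast}) means that $\g_\infty>1/2$. Condition (\ref{slow}) means that $q\le C\Phi(q)/\log\Phi(q)$ for large $q$, which is equivalent to
\begin{equation}\label{slow2}
\liminf_{q\to\infty}\frac{\Phi(q)}{q\log q}>0.
\end{equation}

\subsection{A local alternative for the transfer function}\label{SecL}
In Sections \ref{SecL}--\ref{SecF}, $k\in\KK$ is non-zero and $x=k\ast u$ vanishes on $(-\infty,0]$. We normalize so that $\|u\|\le1$ and $\int|k(t)|e^{w(2t)}dt\le1$. Then $|K|\le1$ and $|x(t)|\le e^{w(2t)}$.

Fix an integer $M\ge8$. For an integer $m\ge1$, we call a point $\xi\in\R$ {\em $m$-deep} if
\[
|K|\le2e^{-Mm}\quad\hbox{on}\quad I(\xi,m):=[\xi-12M\ell(m),\,\xi+12M\ell(m)].
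\]
Let $\phi_m$ be the $Mm$-th convolution power of the uniform probability density on $\{|t|\le T(m)/(4Mm)\}$. It is even and vanishes for $|t|>T(m)/4$. Put $\phi_{m,\eta}(t)=e^{-i\eta t}\phi_m(t)$. Since $\int\phi_m(t)e^{-yt}dt\ge1$, the convolution theorem gives
\begin{equation}\label{win}
\Bigl|\int f(t)e^{i(\eta+iy)t}dt\Bigr|\le\int|(f\ast\phi_{m,\eta})(t)|e^{-yt}dt
\end{equation}
whenever $f(t)e^{-yt}$ is integrable.

\begin{lemma}\label{Lalt}
There exist $m_*$ and $C$, depending only on $w,k,M$, such that the following holds for all integers $m\ge m_*$ and all $\xi\in\R$.
\begin{itemize}
\item[(i)] If $\xi$ is not $m$-deep, then $\int_{I(\xi,m)}\log(1/|K|)\le Cm\ell(m)$.
\item[(ii)] If $\xi$ is $m$-deep and $|\eta-\xi|\le M\ell(m)$, then $|(x\ast\phi_{m,\eta})(t)|\le e^{w(2t)-Mm/2}$ for all $t$.
\end{itemize}
\end{lemma}

{\em Proof}. Write $T=T(m)$, $\ell=\ell(m)$, and $I=I(\xi,m)$, so that $T|I|=24Mm$.

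(i) We claim that there are a positive integer $p\le Cm$ and a number $N$ independent of $m$ such that
\begin{equation}\label{mom}
(|I||t|)^p/p!\le e^{-2Mm}e^{Nw(t)},\qquad t\in\R.
\end{equation}
Under (W2), we have $\ell|t|\le w(t)+m$. Hence the left side is at most
\[
\exp(-p+e|I||t|)\le\exp\bigl(-p+66M(w(t)+m)\bigr),
\]
and we take $p=68Mm$.

Under (W1), take $p=\lceil26MTw'(T)\rceil\le26Mm+1$ and $N'=p/(Tw'(T))$. Then $26M\le N'\le26M+1/w'(1)$. Since $tw'(t)$ is non-decreasing, $t^pe^{-N'w(t)}$ attains its maximum over $t>0$ at $T$. Hence $(|t|/T)^p\le e^{N'w(t)-26Mm}$. Together with $(T|I|)^p/p!\le e^{24Mm}$, this gives (\ref{mom}).

By (\ref{mom}), $|I|^p\sup|K^{(p)}|/p!\le e^{-Mm}$ for large $m$. If $\xi$ is not $m$-deep, then (\ref{Rem}) yields
\[
\sup_E|K|\ge e^{-Mm}\bigl(|E|/(2e|I|)\bigr)^p
\]
for every $E\subset I$ of positive measure. Applying this to the sublevel sets of $|K|$, we obtain
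\[
\int_I\log\frac1{|K|}\le|I|\int_0^1\Bigl(Mm+p\log\frac{2e}s\Bigr)ds\le|I|(Mm+3p).
\]

(ii) Let $n=Mm$, $R=4eM\ell<11M\ell$, and $\kappa=k\ast\phi_{m,\eta}$. The Fourier transform of $\phi_m$ at $\zeta\in\R$ has modulus at most $\min(1,4M\ell/|\zeta|)^n$. Since $[\eta-R,\eta+R]\subset I$, Fourier inversion gives
\[
\sup|\kappa|\le\frac1{2\pi}\Bigl(4Re^{-n}+\frac{2Re^{-n}}{n-1}\Bigr)\le Re^{-n}.
\]
We use this for $|s|\le T/2$, and the support of $\phi_m$ for $|s|>T/2$. For large $m$,
\[
\int|\kappa(s)|e^{w(2s)}ds\le TRe^{m-n}+\int_{|\tau|>T/4}|k(\tau)|e^{w(4\tau)}d\tau\le(4en+C)e^{m-n}\le e^{-n/2}.
\]
As $x\ast\phi_{m,\eta}=\kappa\ast u$, statement (ii) follows from (\ref{sub}). $\Box$

\subsection{Sufficiency in Theorem \ref{Th1} under (W1)}
We need a Jensen measure that charges prescribed discs but does not come too close to the real line. It is obtained in the usual way from its potential.

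\begin{lemma}\label{LJ}
There exist absolute constants $\e_0\in(0,1)$ and $c_1,C_1>0$ with the following property. Suppose we are given a finite non-empty family of discs $D_\nu=D(\xi_\nu,r_\nu)$, with $\xi_\nu\in[-1,1]$ and $r_\nu\le1$, and harmonic functions $h_\nu$ in $\C^+$ such that $\inf h_\nu>0$ and $h_\nu\le\e_0r_\nu$ in $D_\nu\cap\C^+$. Then there is a probability measure $\mu$ with compact support in $\C^+$ such that
\begin{itemize}
\item[(i)] $v(2i)\le\int v\,d\mu$ for every subharmonic $v$ in $\C^+$;
\item[(ii)] at each point of the support, either $y\ge1$ or $y\ge h_\nu(z)$ for some $\nu$;
\item[(iii)] $\mu(D(\xi,r))\le C_1r$ for all $\xi\in\R$, $r>0$, and $\mu(D_\nu)\ge c_1r_\nu$ for all $\nu$.
\end{itemize}
\end{lemma}

{\em Proof}. In $\C^+$, let
\[
G(z)=\log\Bigl|\frac{z+2i}{z-2i}\Bigr|,\qquad\psi=\max\{0,\max_\nu(G-4h_\nu)\}.
\]
Extend both functions by $0$ to $\C$. Then $\psi$ has compact support in $\C^+$, and $\psi+\log|z-2i|$ is subharmonic in $\C$. Its Riesz measure $\mu$ is a probability measure carried by the support of $\psi$, and $\Delta\psi=2\pi(\mu-\delta_{2i})$.

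For smooth $v$, statement (i) is the inequality $\iint\psi\Delta v\ge0$. The general case follows by decreasing approximation. Statement (ii) holds because $G\le4y$ for $0<y\le1$.

Fix a smooth function with values in $[0,1]$, supported in $D(0,1)$ and equal to $1$ on $D(0,1/2)$. Let $\chi$ be its rescaling to $D(\xi,r)$, where $r\le1$. The number $C=\iint|\Delta\chi|$ does not depend on $\xi$ or $r$, and
\[
2\pi\int\chi\,d\mu=\iint\psi\Delta\chi\le4Cr.
\]
Since $\mu$ has mass $1$, this gives the first bound in (iii). If $D(\xi,r)=D_\nu$, then $|G-\psi|\le4\e_0r$ on this disc, and Green's formula gives
\[
\iint G\Delta\chi=\int_\R\frac{4\chi(\eta)}{4+\eta^2}\,d\eta\ge\frac r2.
\]
Hence $2\pi\mu(D_\nu)\ge r/2-4C\e_0r\ge r/4$ if $\e_0$ is small. $\Box$

\medskip
Assume (W1), and suppose that $x\not\equiv0$. We have to show that the integral (\ref{Kr}) converges. For $z\in\C^+$, let
\[
X(z)=\int_0^\infty x(t)e^{izt}dt,\qquad v=\log|X|,\qquad\Lambda(y)=\log\int_0^\infty e^{w(2t)-yt}dt.
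\]
Then $v(z)\le\Lambda(y)$, and $\Lambda$ is decreasing. By (\ref{conc}),
\begin{equation}\label{Lam}
\Lambda(3\ell(m))\le m+\log T(m)\le C_0m,\qquad C_0:=1+1/w'(1).
\end{equation}
The function $x\ast\phi_{m,\eta}$ vanishes for $t<-T(m)/4$, and
\[
\int_{-T(m)/4}^\infty e^{w(2t)-yt}dt\le\exp\bigl(m+yT(m)/4+\Lambda(y)\bigr).
\]
Therefore, (\ref{win}) and Lemma \ref{Lalt}(ii) show that, for $m\ge m_*$ and any $m$-deep point $\xi$,
\begin{equation}\label{dip}
v(z)\le\Lambda(y)-Mm/4\qquad\hbox{if } z\in\C^+,\ |z-\xi|\le M\ell(m)/2.
\end{equation}

Let $m_j=b^j$ and $\ell_j=\ell(m_j)$. The integers $b\ge2$, $M$, and $j_0$ will be selected below, in this order, with $m_{j_0}\ge m_*$. Given $\xi_0\in\R$ and $j\ge j_0$, let $E_j$ be the set of points of $[\xi_0-1,\xi_0+1]$ that are $m_i$-deep for all $j_0\le i\le j$. Let $P_j$ be a maximal $\ell_j$-separated subset of $E_j$, and let
\[
\Sigma(\xi_0)=\sum_{j\ge j_0}m_j\ell_j\,\#P_j.
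\]
We claim that
\begin{equation}\label{red}
\int_{\xi_0-1}^{\xi_0+1}\log\frac1{|K|}\le C(1+\Sigma(\xi_0)).
\end{equation}
We may assume that $\Sigma(\xi_0)<\infty$, so that $|E_j|\le2\ell_j\#P_j\to0$. For $j>j_0$, a maximal $\ell_j$-separated subset of $E_{j-1}\setminus E_j$ has at most $3(\ell_{j-1}/\ell_j)\#P_{j-1}$ points, and none of them is $m_j$-deep. By Lemma \ref{Lalt}(i), the integral over $E_{j-1}\setminus E_j$ is at most $Cm_{j-1}\ell_{j-1}\#P_{j-1}$. In the same way, the integral over $[\xi_0-1,\xi_0+1]\setminus E_{j_0}$ is at most $Cm_{j_0}$. This proves (\ref{red}).

It now suffices to prove that, with $C$ independent of $\xi_0$,
\begin{equation}\label{goal}
\Sigma(\xi_0)\le C\bigl(1+|v(\xi_0+2i)|\bigr).
\end{equation}
Indeed, $X$ is a non-zero bounded analytic function in $\{y>1\}$, so the right side is integrable against $d\xi_0/(1+\xi_0^2)$. By (\ref{red}), the integral (\ref{Kr}) then converges.

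All the estimates above are uniform in frequency, so we take $\xi_0=0$. We may assume that $P_{j_0}\ne\emptyset$. We fix $J\ge j_0$ and bound the partial sum $\Sigma_J$ over $j_0\le j\le J$, uniformly in $J$.

\medskip
{\em Proof of (\ref{goal}) under condition (\ref{slow})}. Here $\g_\infty=0$, so $\Phi$ is eventually convex. By (\ref{slow2}), $\Phi'(q)\ge c\log q$ for large $q$. Hence we can fix $b$ such that $T(m_{j+1})\ge j^2T(m_j)$ for large $j$. Take $M\ge4C_0b^2+4$, and take $j_0$ so large that
\[
\sum_{j\ge j_0}\ell_{j+1}/\ell_j\le\e_0/15.
\]
By (\ref{Lam}) and (\ref{dip}), for $j\ge j_0$,
\begin{equation}\label{dip2}
v(z)\le-m_j\qquad\hbox{if $\xi$ is $m_j$-deep,}\quad|z-\xi|\le\ell_j,\quad y\ge3\ell_{j+2}.
\end{equation}

For $j_0\le j\le J$ and $\xi\in P_j$, define
\[
h_{\xi,j}(z)=3\ell_{j+2}+6\sum_{i=j_0}^j\ell_{i+1}\,\omega\bigl(z,\R\setminus[\xi-\ell_i,\xi+\ell_i]\bigr).
\]
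The harmonic measure in the $i$-th term is at most $2|z-\xi|/\ell_i$, and it is at least $1/2$ if $|z-\xi|\ge\ell_i$. In particular, $h_{\xi,j}\le\e_0\ell_j$ in $D(\xi,\ell_j)\cap\C^+$. Let $\mu$ be given by Lemma \ref{LJ} for these discs and functions.

Let $z$ be in the support of $\mu$, and let $i\ge j_0$ be the first index with $y\ge3\ell_{i+2}$. If $i=j_0$, then $v(z)\le C_0m_{j_0+2}$. If $i>j_0$, then $y<3\ell_{i+1}<1$, so $y\ge h_{\xi,j}(z)$ for some pair $(\xi,j)$. This forces $j\ge i$ and $|z-\xi|<\ell_i$. Since $\xi$ is $m_i$-deep, (\ref{dip2}) gives $v(z)\le-m_i$.

Consequently, if this $z$ lies in $D(\xi',\ell_{j'})$ with $\xi'\in P_{j'}$, then $v(z)\le-m_{j'}$. For $j'<i$ this has just been shown, and for $j'\ge i$ it follows from (\ref{dip2}). A point lies in at most two discs of each level, and $\sum_{j\le j'}m_j\le2m_{j'}$. Thus, on the support of $\mu$,
\[
v\le C_0m_{j_0+2}-\frac14\sum_{j=j_0}^J\sum_{\xi\in P_j}m_j\Ind_{D(\xi,\ell_j)}.
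\]
Integration gives $v(2i)\le C_0m_{j_0+2}-c_1\Sigma_J/4$. This proves (\ref{goal}). $\Box$

\medskip
{\em Proof of (\ref{goal}) under condition (\ref{fast})}. Take $b=2$. Since $\g_\infty>1/2$, (\ref{Phi}) gives $\beta\in(0,1)$ and $j_1$ such that $\ell_i\le2^{\beta(j-i)}\ell_j$ for $j\ge i\ge j_1$. For $\theta\ge1$ and $j\ge j_1$, the index $i=\max(j_1,j-\lfloor\beta^{-1}\log_2\theta\rfloor)$ satisfies $\ell_i\le\theta\ell_j$. By (\ref{Lam}),
\begin{equation}\label{Lam2}
\Lambda(3\theta\ell_j)\le C_0m_i\le C_2(1+\theta^{-1/\beta}m_j).
\end{equation}

Fix $a\in(\beta,1)$, and let
\[
h_{\xi,j}(z)=\frac{3\ell_j}{\cos(\pi a/2)}\,\Re\Bigl(1-i\frac{z-\xi}{\ell_j}\Bigr)^a.
\]
In $\C^+$, we have $h_{\xi,j}\ge3\ell_j\max(1,|z-\xi|/\ell_j)^a$. Since $a<1$, there is an integer $A=A(a)$ such that $h_{\xi,j}\le\e_0A\ell_j$ in $D(\xi,A\ell_j)\cap\C^+$. Since $a/\beta>1$, for $j\ge j_1$ and any measure satisfying the first bound of Lemma \ref{LJ}(iii), estimate (\ref{Lam2}) gives
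\begin{equation}\label{cost}
\int_{\{y\ge h_{\xi,j}\}}(\Lambda(y)-C_2)_+\,d\mu\le C_2m_j\int\max\Bigl(1,\frac{|z-\xi|}{\ell_j}\Bigr)^{-a/\beta}d\mu\le C_3m_j\ell_j.
\end{equation}

The constants $A,C_2,C_3$ do not depend on $M$. Take $M\ge\max(8,\,2A,\,16(C_3+1)/c_1)$, and then $j_0\ge j_1$ with $A\ell_{j_0}\le1$. Apply Lemma \ref{LJ} to the discs $D(\xi,A\ell_j)$ and the functions $h_{\xi,j}$, where $\xi\in P_j$ and $j_0\le j\le J$. A point lies in at most $2A$ discs of each level, so (\ref{dip}) implies
\[
v(z)\le\Lambda(y)-\frac M{16A}\sum_{j=j_0}^J\sum_{\xi\in P_j}m_j\Ind_{D(\xi,A\ell_j)}(z).
\]
By Lemma \ref{LJ} and (\ref{cost}),
\[
v(2i)\le\max(C_2,\Lambda(1))+C_3\Sigma_J-c_1M\Sigma_J/16\le C-\Sigma_J.
\]
This proves (\ref{goal}). By Proposition \ref{P1}, sufficiency under (W1) is established. $\Box$

\subsection{Sufficiency in Theorem \ref{Th1} under (W2)}\label{SecF}
Now $x$ may have no Laplace transform. We use truncated transforms, in the spirit of the generalized Fourier transform in \cite{Bor}. Assume (\ref{Kr}) and fix $S>0$. It suffices to prove that $x=0$ on $[0,S/2]$.

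Take $M=8$, $m_j=2^j$, $T_j=T(m_j)$, $\ell_j=\ell(m_j)$, and $H_j=8\ell_j$. Then $1\le\ell_j\le\ell_{j+1}\le2\ell_j$. Let $L_j$ be the power of two in $(4\ell_j,8\ell_j]$. Call a dyadic interval of length $L_j$ a {\em $j$-interval} if it contains an $m_j$-deep point, and let $F_j$ be the union of the $j$-intervals.

If a $j$-interval has the endpoint $0$, then $|K|\le2e^{-8m_j}$ on $[-1,1]$. This is impossible for large $j$, since $K$ is a non-zero entire function. Choose $j_0$ such that it does not occur for $j\ge j_0$, and such that $m_{j_0}\ge m_*$ and $T_{j_0}>8B$, where $B:=112S$.

\medskip
{\em Step 1}. The measure $d\sigma=\sum_{j\ge j_0}m_j\Ind_{F_j}\,d\xi$ satisfies
\begin{equation}\label{sig}
\int\frac{d\sigma(\xi)}{1+\xi^2}=\infty.
\end{equation}
This is clear if the points that are $m_j$-deep for all $j\ge j_0$ form a set of positive measure. Suppose that this set is null. By Lemma \ref{Lalt}(i), the points that are not $m_{j_0}$-deep make a finite contribution to (\ref{Kr}). Almost every other point is $m_j$-deep but not $m_{j+1}$-deep for some $j\ge j_0$. By the same lemma, it lies in a $j$-interval $I$ with $\int_I\log(1/|K|)\le Cm_j|I|$. On $I$, the function $1+\xi^2$ varies by a factor of at most $4$. Summing over these $I$ and over $j$, we deduce (\ref{sig}) from (\ref{Kr}).

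\medskip
{\em Step 2}. Let $x_j=x\Ind_{[0,T_j/2]}$ and $X_j(z)=\int x_j(t)e^{izt}dt$. By (W2), $|x_j(t)|\le e^{2\ell_jt}$. Hence
\begin{equation}\label{tail}
\int_s^\infty|x_j(t)|e^{-yt}dt\le e^{-ys/2}\qquad(s\ge0,\ y\ge H_j).
\end{equation}
In particular, $|X_j|\le1$ and $|X_j-X_{j-1}|\le e^{-m_j}$ for $y\ge H_j$.

Let $\eta\in F_j$. The function $x_j\ast\phi_{m_j,\eta}$ vanishes for $t<-T_j/4$ and is bounded by $e^{m_j}$. For $|t|\le T_j/4$ it equals $x\ast\phi_{m_j,\eta}$, so there it is bounded by $e^{-3m_j}$, by Lemma \ref{Lalt}(ii). Since $H_jT_j/4=2m_j$, (\ref{win}) gives
\[
|X_j(\eta+iH_j)|\le2e^{-m_j}/H_j\le e^{-m_j},\qquad\eta\in F_j.
\]

For $y>H_j$, put
\[
\Psi_j(z)=\frac14\sum_{n=j_0}^jm_n\,\omega(z-iH_n,F_n),\qquad a_j=\sup_{y>H_j}|X_j|e^{\Psi_j}.
\]
We have $0\le\Psi_j\le m_j/2$, so $|X_j|e^{\Psi_j}$ is the modulus of a bounded analytic function in $\{y>H_j\}$. Its boundary values are at most $e^{-m_j/2}$ almost everywhere above $F_j$. For $j>j_0$, almost everywhere on the rest of the boundary, $\Psi_j=\Psi_{j-1}$ and the boundary values are at most $a_{j-1}+e^{-m_j/2}$. Thus $a_j\le a_{j-1}+e^{-m_j/2}$, and
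\begin{equation}\label{Xj}
|X_j(z)|\le C_4e^{-\Psi_j(z)}\qquad(y>H_j,\ j\ge j_0),
\end{equation}
with $C_4$ independent of $j$.

\medskip
{\em Step 3}. Call a dyadic interval $I$ {\em heavy} if
\[
\sigma^*(I):=\sum_{j\ge j_0:\ L_j\le|I|}m_j|F_j\cap I|>B|I|^2.
\]
The squares $Q_I=I\times[3|I|,4|I|]$ have disjoint interiors. Let $E$ be their union over heavy $I$. Heavy intervals are longer than $4$, so $E\subset\{|z|>1\}$. We claim that
\begin{equation}\label{thick}
\iint_E|z|^{-2}d\xi\,dy=\infty.
\end{equation}

This is clear if infinitely many heavy intervals have the endpoint $0$. Otherwise, every heavy interval lies in a maximal one. Every $j$-interval with $j\ge j_0$ is heavy, because $m_j/L_j\ge T_j/8>B$. Hence the maximal heavy intervals carry $\sigma$. None of them is strictly contained in a $j$-interval, and their dyadic parents are not heavy. Thus each of them satisfies $\sigma(I)=\sigma^*(I)\le4B|I|^2$.

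At most two maximal heavy intervals have the endpoint $0$. For the others, $\dist(0,I)\ge|I|$, and so
\[
\int_I\frac{d\sigma}{1+\xi^2}\le\frac{4B|I|^2}{\dist(0,I)^2}\le80B\iint_{Q_I}|z|^{-2}d\xi\,dy.
\]
Now (\ref{thick}) follows from (\ref{sig}).

\medskip
{\em Step 4}. Let $I$ be heavy and $z\in Q_I$. Choose $j$ with $L_j\le|I|$ and $\sum_{n=j_0}^jm_n|F_n\cap I|>B|I|^2$. For $n\le j$, we have $|I|\le y-H_n\le4|I|$, and hence $\omega(z-iH_n,F_n)\ge|F_n\cap I|/(14|I|)$. Therefore,
\[
\Psi_j(z)\ge B|I|/56\ge Sy/2.
\]
Let $Y(z)=\int_0^Sx(t)e^{izt}dt$. By (\ref{tail}) and (\ref{Xj}), $|Y(z)|\le(C_4+1)e^{-Sy/2}$ on $E$.

If $Y\equiv0$, we are done. Otherwise, since $Y$ is bounded in $\C^+$, Beurling's minimum principle applies to $V=\log(C/|Y|)$ with a large $C$. It gives $|Y(z)|\le Ce^{-Sy/2}$ in all of $\C^+$. By the Paley--Wiener theorem, $x=0$ on $[0,S/2]$. This proves sufficiency under (W2). $\Box$

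\subsection{Necessity in Theorem \ref{Th1}, and Theorem \ref{Th2}}
In this section, (W1) holds and $\g_\infty\le1/2$. For $0<r\le1$, let $\lambda(r)$ be the least $m\ge1$ with $\ell(m)=r$. This function is non-increasing, and $\lambda(r)\to\infty$ as $r\to0$. By (\ref{conc}) and (\ref{Phi}),
\begin{equation}\label{lam}
T(\lambda(r))=\frac{\lambda(r)}r,\qquad w(t)\le\lambda(r)+r|t|,\qquad\lim_{r\to0}\frac{\lambda(r/2)}{\lambda(r)}=2^\delta,
\end{equation}
where $\delta:=\g_\infty/(1-\g_\infty)\in[0,1]$.

For a set $Z\subset\{0<y\le1\}$ of points counted with multiplicities, put
\[
g_Z(z)=\sum_{\zeta\in Z}\frac{2\,\Im\zeta}{(z-\zeta)(z-\bar\zeta)},\qquad d_Z(\xi)=\min(1,\dist(\xi,Z)),\qquad\mu_Z=\sum_{\zeta\in Z}\Im\zeta.
\]
If $B_Z$ is a Blaschke product with the zeros $Z$, then $B_Z'/B_Z=ig_Z$.

We also need an analytic substitute for $w$. With the measure $\nu=-dw'$, we have $w(s)=\int_0^\infty\min(s,\tau)\,d\nu(\tau)$ for $s>0$. Let
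\[
W(\zeta)=\int_0^\infty\frac{\zeta\tau}{\zeta+\tau}\,d\nu(\tau),\qquad\Re\zeta>0.
\]
Comparing the integrands, we get, for $s>0$,
\begin{equation}\label{W}
\frac{w(s)}2\le W(s)\le w(s),\qquad|W(\zeta)-W(s)|\le\frac{W(s)}4\quad\hbox{if }|\zeta-s|\le\frac s4.
\end{equation}

\begin{lemma}\label{LG}
Let $Z^1\subset Z^2\subset\cdots$ be finite non-empty subsets of $\{0<y\le1\}$. Assume that their union $Z$ has no finite limit point except possibly $0$, and that $\sum_{\zeta\in Z}\Im\zeta/(1+|\zeta|^2)<\infty$. Assume also that, for every $M\ge1$, there is $C_M$ such that
\begin{equation}\label{key}
M\lambda(d_{Z^J}(\xi))\le w(g_{Z^J}(\xi))+C_M\qquad\hbox{for all }\xi\in\R,\ J\ge1.
\end{equation}
Then
\begin{equation}\label{Kdef}
K(\xi)=\frac{\exp\bigl(-W(g_Z(\xi))/40\bigr)}{1+\xi^2},
\end{equation}
with $K=0$ where $g_Z=\infty$, is the transfer function of a filter $k\in\KK$ that is not predictable on $\Lrho$.
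\end{lemma}

{\em Proof}. Fix $J$ and write $g=g_{Z^J}$, $d=d_{Z^J}$. Let $B_J$ be the Blaschke product with the zeros $Z^J$ and $B_J(2i)>0$. Define
\[
K_J(z)=\frac{e^{-W(g(z))/40}}{1+z^2},\qquad X_J(z)=\frac{B_J(z)}{(z+i)^4},\qquad U_J=\frac{X_J}{K_J}.
\]
These functions are integrable on $\R$. Their inverse Fourier transforms are denoted by $k_J$, $x_J$, and $u_J$. The constants below do not depend on $J$.

Let $z=\xi+iy$ with $|y|\le d(\xi)/10$. Each term of $g(z)$ differs from the corresponding positive term of $g(\xi)$ by a factor within $(10/9)^2-1<1/4$ of $1$. So $|g(z)-g(\xi)|\le g(\xi)/4$, and $K_J,U_J$ are analytic near this region. Also, $\partial_y\log|B_J|=-\Re g$. By (\ref{W}), in this region,
\begin{align}
|K_J(z)|&\le C(1+\xi^2)^{-1}\exp\bigl(-w(g(\xi))/120\bigr),\label{KJ}\\
|U_J(z)|&\le C(1+\xi^2)^{-1}\exp\bigl(w(g(\xi))/32-3yg(\xi)/4\bigr)\qquad(y\ge0).\label{UJ}
\end{align}

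For $N\ge1$, (\ref{lam}) and (\ref{key}) give
\[
Nw(t)\le N\lambda\Bigl(\frac{d(\xi)}{10N}\Bigr)+\frac{d(\xi)|t|}{10}\le\frac{w(g(\xi))}{120}+\frac{d(\xi)|t|}{10}+C(N).
\]
In $k_J(t)=\frac1{2\pi}\int K_J(z)e^{-izt}dz$, move the contour to the Lipschitz graph $y=-{\rm sign}(t)\,d(\xi)/10$. By (\ref{KJ}),
\begin{equation}\label{kJ}
|k_J(t)|\le C(N)e^{-Nw(t)}\qquad\hbox{for all }N.
\end{equation}
By (\ref{conc}), $k_J\in L_1(\R)$, and hence $k_J\ast u_J=x_J$.

To estimate $u_J(t)$ for $t\ne0$, put $r=w(t)/(2|t|)$ and move the contour to the graph $y=\min(d(\xi)/10,r)$. On it, $|e^{-izt}|\le e^{w(t)/2}$. By (\ref{lam}) and by (\ref{key}) with $M=2$, we have $w(g)\le2dg+C$ on $\R$. So the exponent in (\ref{UJ}) is bounded above where $y=d(\xi)/10$. By concavity, $w(g)\le w(t)+2rg$. So the exponent is at most $w(t)/32$ where $y=r$. It follows that $|u_J(t)|\le Ce^{w(t)}$.

Let $J\to\infty$. By dominated convergence, $k_J$ tends pointwise to the inverse transform $k$ of $K$. By (\ref{kJ}), (\ref{conc}), and the inequality $w(Nt)\le Nw(t)$, we have $k\in\KK$, and $k_J(t-\cdot)\to k(t-\cdot)$ in $L_1(e^{w(s)}ds)$ for each $t$. A subsequence of $u_J$ has a weak* limit $u\in\Lrho$. Finally, $B_J$ converges to the Blaschke product $B_Z$ on $\R\setminus\{0\}$. Therefore, $k\ast u$ is the inverse transform of $B_Z(z)/(z+i)^4\in H^1(\C^+)$. This output is non-zero and vanishes on $(-\infty,0]$. $\Box$

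\medskip
The zeros will be placed above finite stages of Cantor sets. Let $r_n=2^{-n}$ and $\lambda_n=\lambda(r_n)$.

\begin{lemma}\label{LC}
Let $M,Q\ge1$, and let $0\le n_*\le n_0<n_1$ be integers. Suppose that
\begin{equation}\label{Q}
T(Mm)\le QT(m)\qquad\hbox{for }1\le m\le\lambda_{n_1},
\end{equation}
and that $V_{n_0},\dots,V_{n_1}$ satisfy
\begin{equation}\label{V}
\lambda_n\le V_n\le8\lambda_n,\qquad V_{n+1}/V_n\in\{1,2\}.
\end{equation}
Let $I_0=[0,r_{n_*}]$. Then there is a finite set $Z\subset I_0+ir_{n_1}$ such that
\begin{itemize}
\item[(i)] $5QV_{n_0}|I_0|\le\mu_Z\le10QV_{n_0}|I_0|$;
\item[(ii)] $w(g_Z(\xi))\ge M\lambda(d_Z(\xi))$ whenever $\dist(\xi,Z)\le|I_0|$;
\item[(iii)] $\int_{I_0}w(g_Z)\,d\xi\ge\frac1{16}MV_{n_0}|I_0|\log_2(V_{n_1}/V_{n_0})$.
\end{itemize}
\end{lemma}

{\em Proof}. Set $V_n=V_{n_0}$ for $n_*\le n<n_0$. Define families ${\cal I}_n$ of intervals of length $r_n$, starting from ${\cal I}_{n_*}=\{I_0\}$. To obtain ${\cal I}_{n+1}$, keep both halves of each interval of ${\cal I}_n$ if $V_{n+1}=V_n$, and only the left half otherwise. The union $A_n$ of ${\cal I}_n$ has length $|I_0|V_{n_0}/V_n$.

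Let $Z$ consist of the points at height $r_{n_1}$ above the centres of the intervals of ${\cal I}_{n_1}$, each with multiplicity $\lceil5QV_{n_1}\rceil$. For $I\in{\cal I}_n$, the sum of $\Im\zeta$ over the points above $I$ lies between $5QV_nr_n$ and $10QV_nr_n$. This gives (i). Moreover, if all these points are within $3r_n$ of $\xi\in\R$, then
\[
g_Z(\xi)\ge\frac{10QV_n}{9r_n}\ge QT(\lambda_n)\ge T(M\lambda_n),\qquad\hbox{that is,}\quad w(g_Z(\xi))\ge M\lambda_n.
\]

For (ii), apply this with $r_n\le\dist(\xi,Z)<2r_n$ and with the interval $I\in{\cal I}_n$ below the nearest point of $Z$.

The same estimate holds for all $\xi\in A_n$. So, whenever $V_{n+1}=2V_n$, the set $A_n\setminus A_{n+1}$ contributes at least $M\lambda_n|A_n|/2\ge MV_{n_0}|I_0|/16$ to the integral in (iii). There are $\log_2(V_{n_1}/V_{n_0})$ such $n$. $\Box$

\medskip
{\em Proof of necessity in Theorem \ref{Th1}}. Suppose that (\ref{slow}) and (\ref{fast}) both fail. Then (W1) holds and $\g_\infty\le1/2$. We first show that, for each $M\ge4$, conditions (\ref{Q}) and (\ref{V}) can be satisfied together with
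\begin{equation}\label{long}
\log_2(V_{n_1}/V_{n_0})\ge160Q.
\end{equation}

Let $\g_\infty>0$. Then $Q=\sup_{m\ge1}T(Mm)/T(m)$ is finite by (\ref{Phi}), and $0<\delta\le1$. Fix the difference $n_1-n_0\ge(160Q+1)/\delta$. If $n_0$ is large, then by (\ref{lam}), $\lambda_n$ is within a factor $2$ of $\lambda_{n_0}2^{\delta(n-n_0)}$ for $n_0\le n\le n_1$. Let $V_n$ be the least power of two that is at least $2\lambda_{n_0}2^{\delta(n-n_0)}$. Then (\ref{V}) and (\ref{long}) hold.

Let $\g_\infty=0$. Fix $n_0$ such that $\lambda_{n+1}\le2\lambda_n$ for $n\ge n_0$, and let $V_n$ be the least power of two that is at least $\lambda_n$. Then (\ref{V}) holds for any $n_1$. Since (\ref{slow2}) fails, there are arbitrarily large $q$ with $\Phi(2q)\le q\log q/(2\log M)$. As $\Phi'$ is eventually non-decreasing and tends to $\infty$, for such large $q$ we have
\[
\max_{[0,q]}\Phi'=\Phi'(q)\le\frac{\Phi(2q)}q\le\frac{\log q}{2\log M}.
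\]
Thus (\ref{Q}) holds with $Q=\sqrt q$ if $n_1$ is the last index with $\lambda_{n_1}\le e^q/M$. In this case $\log_2(V_{n_1}/V_{n_0})\ge q-C$, with $C$ independent of $q$. This gives (\ref{long}) for large $q$.

Now apply Lemma \ref{LC} with $M=4^j$ and $I_0=[0,1]$, for $j=1,2,\dots$. Denote the resulting value of $\mu_Z$ by $\mu_j$; it is at least $5$. Let $Z_j$ be the resulting set translated by $R_j=2^j\sqrt{\mu_j}$. By (i), (iii), and (\ref{long}),
\begin{equation}\label{big}
\int_{R_j}^{R_j+1}w(g_{Z_j})\,d\xi\ge4^j\mu_j=R_j^2.
\end{equation}
Put $Z^J=Z_1\cup\dots\cup Z_J$, adding multiplicities. We have $R_j\to\infty$ and $\sum\mu_j/R_j^2<\infty$.

Let us verify (\ref{key}). If $d_{Z^J}(\xi)<1$ and the nearest zero belongs to a set $Z_j$ with $4^j\ge M$, it follows from Lemma \ref{LC}(ii). In all other cases, $d_{Z^J}(\xi)$ is bounded below by a positive number independent of $\xi$ and $J$, so the left side of (\ref{key}) is bounded.

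By Lemma \ref{LG}, formula (\ref{Kdef}) defines a filter in $\KK$ that is not predictable. Since $Z$ has no finite limit points, $K$ is positive and real analytic. By (\ref{W}), $\log(1/K)\ge w(g_Z)/80$. Hence (\ref{big}) and $R_j\to\infty$ imply (\ref{Kr}). This completes the proof of Theorem \ref{Th1}. $\Box$

\medskip
{\em Proof of Theorem \ref{Th2}}. Here $0<\delta<1$. Hence $\lambda_nr_n$ decays exponentially, and $\lambda_{n+1}\le2\lambda_n$ for large $n$. Let $V_n$ be the least power of two that is at least $\lambda_n$. Then (\ref{V}) holds for large $n_0$ and any $n_1>n_0$. Let $Q(M)=\sup_{m\ge1}T(Mm)/T(m)<\infty$.

Choose large integers $p_1<p_2<\cdots$ with $Q(4^j)V_{p_j}r_{p_j}\le2^{-j}$. Let $Z_j$ be given by Lemma \ref{LC} with $M=4^j$, $Q=Q(4^j)$, $n_*=n_0=p_j$, and $n_1$ so large that
\begin{equation}\label{big2}
\int_0^{r_{p_j}}w(g_{Z_j})\,d\xi\ge1.
\end{equation}
Let $Z^J$ consist of $Z_1,\dots,Z_J$ and of the points $ir_n$, $1\le n\le p_J$, with multiplicities $\lceil n\lambda_n\rceil$. The union $Z$ is bounded, accumulates only at $0$, and has $\mu_Z<\infty$.

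Let us verify (\ref{key}). We may assume that $d=d_{Z^J}(\xi)<1$, say $r_n\le d<2r_n$. If the nearest zero belongs to $Z_j$ and $d\le r_{p_j}$, we argue as in the previous proof. Otherwise, $n\le p_J$ and $|\xi|\le3r_n$. Then the zero $ir_n$ alone gives
\[
g_{Z^J}(\xi)\ge\frac{n\lambda_n}{5r_n}=\frac n5\,T(\lambda_n).
\]
Hence $w(g_{Z^J}(\xi))\ge M\lambda_n\ge M\lambda(d)$ if $n\ge5Q(M)$. For the remaining $n$, the left side of (\ref{key}) is bounded.

By Lemma \ref{LG}, the filter defined by (\ref{Kdef}) belongs to $\KK$ and is not predictable. By (\ref{big2}), $\log K$ is not integrable near $0$. Outside any neighbourhood of $0$, the function $g_Z$ is bounded. This gives the remaining statements. $\Box$

\medskip
{\em Proof of Corollary \ref{Cor}}. The weight $\rho(2\,\cdot)$ satisfies the same assumptions as $\rho$ and defines the same class of kernels. By (\ref{sub}), the norm of $u(t+\cdot)$ for this weight is at most $\|u\|/\rho(2t)$. Apply Theorem \ref{Th1} for this weight, and use Definition \ref{Def} with the inputs $u(t+\cdot)$. Under (W1), $w$ is subadditive, so the same argument works with $\rho$ itself. $\Box$

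\section{Concluding remarks and further research}
\begin{enumerate}
\item Under (\ref{slow}) or (\ref{fast}), predictability of $k\in\KK$ depends only on $|K|$ and is preserved by reversal of time. Between the thresholds, we have shown that (\ref{Kr}) is necessary and not sufficient. An exact criterion for this range is not given here.
\item Theorem \ref{Th2} does not cover $\g_\infty=0$ and $\g_\infty=1/2$. For these values, our counterexamples use arbitrarily high frequencies. A complete discrete time analog of Theorem \ref{Th1} would need an additional construction.
\item The predictors in Corollary \ref{Cor} are obtained by duality. It would be useful to have explicit formulae, like those in \cite{D}, together with bounds for their sensitivity to noise.
\item No regularity beyond (W2) is needed for exponential and faster growth. For slower growth, we do not know the exact condition when $tw'(t)/w(t)$ oscillates.
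\end{enumerate}

\end{document}
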